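# The Computational Price of Robustness in Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a sampler, contrastive divergence (CD) learns every exponential family with polynomially bounded energies from clean data in polynomial time. Methods such as pseudo-spherical CD aim to add robustness to outliers at the same cost. We show that no method can do so in general: with $d$ parameters and an $\epsilon$ fraction of outliers, the worst-case cost of robust learning is $\exp(\tilde\Theta(\epsilon d))$.

From an exponentially secure injective one-way function, we construct an exponential family with an efficiently computable energy and an efficient exact sampler at every parameter. Fitting its parameter to contaminated data takes time $2^{\Omega(\epsilon d)}/d$, even for total variation error $0.9$, and even with $\Omega(d)$ trusted samples. For algorithms that use the model as a black box, an exponential lower bound holds unconditionally. Under a similar cryptographic assumption, the bound extends to algorithms that output an arbitrary generator, with a polylogarithmic loss in the exponent.

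Restarting CD on random subsamples matches these bounds up to logarithmic factors in the exponent. Hence the largest outlier fraction that can always be tolerated in polynomial time is $1/d$, up to logarithmic factors, although a small constant fraction is statistically harmless.

## 1 Introduction

An energy-based model (EBM) specifies a distribution up to its normalizing constant. It is usually trained by contrastive divergence [15], which compares data with samples from the current model. When the energy is linear in the parameters, the negative log-likelihood is convex, and a sampler is all that CD needs to learn in polynomial time.

Maximum likelihood is sensitive to outliers, which motivates other objectives. The $f$-EBM framework [28] supports general $f$-divergences but requires minimax training. Pseudo-spherical CD (PS-CD) [29] optimizes the $\gamma$-score [10] using only a sampler, at the cost per step of CD, and it is markedly more robust in experiments. Statistics places no obstacle in the way of this program. In every $d$-dimensional exponential family, a minimum distance estimator attains total variation error $2\epsilon+O(\sqrt{d/n})$ from $n$ samples with outlier rate $\epsilon$ [5]. Efficient algorithms are also known for well-conditioned families [8]. This leaves a basic question. *If a model can be sampled efficiently and trained efficiently by CD, can it also be trained efficiently and robustly?*

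In this paper, we show that the answer is no, and we determine the price of robustness.

- **Lower bound.** Assuming exponentially secure injective one-way functions, some exponential family with an efficient exact sampler requires time $2^{\Omega(\epsilon d)}/d$ for robust parameter fitting (Theorem 2 and Corollary 1). A warm-up on $\Omega(d)$ clean samples does not help. For methods that only evaluate energies and call the sampler, including PS-CD with any $\gamma$ and any batch size, no assumption is needed (Corollary 2).
- **Changing the model does not help.** With a second cryptographic ingredient, hardness extends to learners that output any sampling circuit, such as a larger EBM with its sampler, a GAN or a diffusion model.
- **Upper bound.** CD with random restarts learns every family that has a sampler and polynomially bounded energies in time $\exp(O(\epsilon d\log d))\,\mathrm{poly}(d)$ (Theorem 3). In the worst case, no efficient method tolerates more outliers than this, except by polylogarithmic factors (Corollary 3).

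The difficulty is that the sampler must work at *every* parameter. Such a sampler can approximately optimize every linear function of the features over the sample space, so it could easily reveal whatever the model is meant to hide. Our construction is arranged so that rejection sampling fails only by producing a certificate from which a secret key can be decoded. The sampler therefore discovers a key whenever it needs one, while a learner cannot find a parameter at which the relevant key is needed.

## 2 Preliminaries

### 2.1 Energy-Based Models with a Sampler

A *model* consists of a set $\mathcal X$ of bit strings of length $\mathrm{poly}(d)$, weights $\mu:\mathcal X\to(0,\infty)$, and polynomial-time computable features $T:\mathcal X\to\mathbb R^d$. For $\theta\in\mathbb R^d$, let

$$E_\theta(x)=-\log\mu(x)+\langle\theta,T(x)\rangle,\qquad q_\theta(x)=\frac{e^{-E_\theta(x)}}{Z_\theta}.$$

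We consider sequences of models indexed by $d$. Each model has a description of polynomial size, which is available to all algorithms. We write $\mathrm{TV}$ for total variation distance. The following is the analogue of the boundedness assumption in [29].

**Assumption 1.** The true parameter lies in a compact convex set $\Theta$ with polynomial-time Euclidean projection. There are $1\le R,L,K\le\mathrm{poly}(d)$ such that, for all $\theta,\theta'\in\Theta$ and $x,x'\in\mathcal X$,

$$\|\theta-\theta'\|_2\le R,\qquad \|T(x)-T(x')\|_2\le L,\qquad |\langle\theta-\theta',T(x)-T(x')\rangle|\le K.$$

**Definition 1 (Tractable Model).** A *sampler with error $\eta$* takes any $\theta\in\mathbb R^d$, runs in expected polynomial time, and returns a point of $\mathcal X$ whose law is within $\eta$ of $q_\theta$ in total variation. It is *exact* if $\eta=0$. A model is *tractable* if it satisfies Assumption 1 and has a sampler with error $d^{-\omega(1)}$. It is *explicit* if $\mu$ and membership in $\mathcal X$ are computable in polynomial time.

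We ignore rounding when describing algorithms. The samplers below only add, multiply and divide positive numbers after exponentiating the parameters, so no cancellation occurs. The computational lower bounds are for the usual bit model.

### 2.2 Maximum Likelihood via Contrastive Divergence

Let $\bar T$ be the average feature vector of a dataset. Up to a constant, the average negative log-likelihood is the convex function $\mathcal L(\theta)=\langle\theta,\bar T\rangle+\log Z_\theta$. As in [29], we use the name CD for stochastic gradient descent with negative samples supplied by the sampler:

$$\theta_{j+1}=\Pi_\Theta\big(\theta_j-\rho\,(\bar T-T(x_j^-))\big),\qquad x_j^-\sim\text{sampler}(\theta_j).\tag{1}$$

It starts at any point of $\Theta$ and outputs the average of its iterates.

### 2.3 Learning under Data Contamination

**Definition 2 (Robust Learner).** Let $\epsilon\le 1/2$. An *$(\epsilon,\alpha)$-learner* receives i.i.d. samples from Huber's mixture [17]

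$$\tilde p=(1-\epsilon)\,q_{\theta^*}+\epsilon\,\omega .$$

For every $\theta^*\in\Theta$ and every distribution $\omega$ on $\mathcal X$, with probability at least $1/2$ it outputs a distribution within $\alpha$ of $q_{\theta^*}$ in total variation. The learner is *proper* if it outputs a parameter $\hat\theta\in\mathbb R^d$. It is *generative* if it outputs an arbitrary circuit that maps random bits to samples.

Running time includes reading samples and writing the output. In the lower bounds, the learner may also receive $n_c$ *trusted* samples from $q_{\theta^*}$. These represent the clean warm-up phase used in the experiments of [29].

### 2.4 One-Way Functions and Tags

Let $\mathcal K\subseteq\{0,1\}^\lambda$ be a polynomial-time decidable set of secret keys. Let $f:\mathcal K\to\{0,1\}^\ell$ be injective and polynomial-time computable. Below, $s$ is uniform on $\mathcal K$ and circuits may be randomized.

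**Definition 3 (Security).** The function $f$ is *$t$-one-way* if no circuit of size $t$ recovers $s$ from $f(s)$ with probability at least $1/t$.

A *tag scheme* adds a polynomial-time function $F_s(a)$ of messages $a\in\{0,1\}^b$, with $b\le\mathrm{poly}(\lambda)$. It is *$t$-unforgeable* if $t\le 2^b$ and no circuit of size $t$, given $f(s)$ and an oracle for $F_s$, outputs $(a,F_s(a))$ for an unqueried $a$ with probability at least $1/t$. It is *verifiable* if the set of triples $(f(s),a,F_s(a))$ is decidable in polynomial time.

Either primitive is *polynomially secure* if its condition holds for every polynomial $t$ and all large $\lambda$. It is *exponentially secure* if the condition holds with $t=2^{\Omega(\lambda)}$ and $\ell=O(\lambda)$.

**Example 1.** Exponentiation in an elliptic curve group is a standard candidate for an exponentially secure injective one-way function. Hard-core bits and pseudorandom functions give a polynomially secure tag scheme from any injective one-way function, and an exponentially secure one from an exponentially secure one-way permutation (see [12]). The unique signature schemes of [3, 22] are verifiable tag schemes under their respective assumptions. We use verifiability only to make a model explicit.

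## 3 A Tractable EBM That Hides Its Parameter

This section constructs the hard model and shows how to sample from it. The proofs are in Appendix A.

Throughout, $D$ is the power of two with $d/4<D\le d/2$, and $m=D/8$. We fix an integer $k$ and assume

$$k\ge 8,\qquad \ell\le d/2,\qquad 96k\lambda/d\le\epsilon\le 1/2.\tag{2}$$

In particular $k\le m$ and $\lambda\le D$.

### 3.1 Encoding Keys as Sparse Sets

We first represent each key by a small set of coordinates. The key must be recoverable from *any* large set that avoids these coordinates.

**Lemma 1.** *There is a map $s\mapsto C(s)\subseteq[D]$ with $|C(s)|\le24\lambda$, computable in polynomial time from a description of polynomial size, with the following property. For every $S\subseteq[D]$ of size $m$, the set*

$$\mathrm{List}(S)=\{s\in\mathcal K: C(s)\cap S=\emptyset\}$$

*has fewer than $D$ elements and can be computed in polynomial time.*

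A random description works with probability at least $1-2^{-D}$. We fix a good one.

### 3.2 The Guarded Model

**Definition 4 (Guarded Model).** For every $y\in\{0,1\}^\ell$, called a *public key*, consider the following points. Each point also records its type.

| Type | Point | Weight $\mu$ | Count vector $v\in\mathbb Z_{\ge0}^D$ |
|---|---|---|---|
| signal | $(y,I)$ for $I\in[D]^k$ | $D^{-k}$ | $e_{I_1}+\dots+e_{I_k}$ |
| anchor | $(y,0)$ | $2^{-k}$ | $0$ |
| anchor | $(y,i)$ for $i\in[D]$ | $2^{-k}/D$ | $k\,e_i$ |
| guard | $(y,S)$ for $S\subseteq[D]$ of size $m$ | $8^m$ | $\mathbf 1_S$ |

Delete the guard $(y,S)$ whenever $y=f(s)$ for some $s\in\mathrm{List}(S)$. The remaining points form the sample space of the *plain model*. The features are $T=(y,v)$, padded with zeros to dimension $d$. The set $\Theta$ is the $\ell_1$-ball of radius $3d(\ell+24\lambda)$.

The *tagged model* differs only in its signal points. If $y=f(s)$, each $(y,I)$ is replaced by the $2^b$ points $(y,I,a,F_s(a))$, which keep its features and share its weight equally. If $y$ has no preimage, its signal points are removed.

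Both models satisfy Assumption 1 with $K=6dk(\ell+24\lambda)$. Neither description contains a secret. The secret will be carried by the true parameter.

Ignoring the padding, write $\theta=(u,z)\in\mathbb R^\ell\times\mathbb R^D$. Let $S_\theta$ index the $m$ smallest coordinates of $z$, with ties broken by index. The anchors and guards outweigh the signal points unless a specific guard has been deleted.

**Lemma 2.** *In the plain model, for every $\theta\in\mathbb R^d$ and every $y\notin f(\mathrm{List}(S_\theta))$,*

$$q_\theta(\text{signal}\mid\text{public key } y)\le 2^{3-k}.$$

Thus a parameter that gives substantial mass to the signal points of $y$ reveals $f^{-1}(y)$. Such parameters exist. For $y=f(s)$, define

$$\theta_s=3d\cdot\big(\mathbf 1-2y,\ \mathbf 1_{C(s)}\big)\in\Theta .$$

Let $\pi_y$ be the distribution proportional to $\mu$ on the signal and anchor points with public key $y$. Let $q_s^\circ$ be $\pi_y$ conditioned on the count vector vanishing on $C(s)$.

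**Lemma 3.** *In both models, for every $s\in\mathcal K$ and $y=f(s)$:*

1. *$\pi_y=(1-\epsilon)q_s^\circ+\epsilon\,\omega_s$ for some distribution $\omega_s$;*
2. *$\mathrm{TV}(q_{\theta_s},q_s^\circ)\le2^{-2d}$;*
3. *$q_{\theta_s}$ gives mass at least $0.98$ to the signal points with public key $y$.*

Clean data avoid $C(s)$ and so disclose $s$. The outliers fill in the missing coordinates, and the resulting distribution $\pi_y$ can be simulated without knowing $C(s)$.

The points that meet $C(s)$ have total probability at most $2^{-2d}$ under the target. The harmful outliers therefore lie where the target density is negligible, which is the setting for which the $\gamma$-score was designed [10, 19].

### 3.3 Sampling at Every Parameter

If all deleted guards are restored, the model can be sampled by dynamic programming. Using this as a fixed proposal does not work, because the acceptance probability can be exponentially small. However, every rejection reveals a key, and the proposal can then be corrected for that key.

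> **Algorithm 1: Sampler for the plain model.**
>
> 1. **Input:** $\theta\in\mathbb R^d$. Initialize the set of known keys $\mathcal A=\emptyset$.
> 2. Let $\mathcal X_{\mathcal A}$ consist of $\mathcal X$ and all deleted guards $(y,S)$ with $y\notin f(\mathcal A)$.
> 3. Draw $x\in\mathcal X_{\mathcal A}$ with probability proportional to $\mu(x)e^{-\langle\theta,T(x)\rangle}$.
> 4. If $x\in\mathcal X$, return $x$.
> 5. Otherwise $x=(y,S)$ is a deleted guard. Find $s\in\mathrm{List}(S)$ with $f(s)=y$, add it to $\mathcal A$, and go to Step 2.

**Theorem 1 (Tractability).**

*(a) The plain model is explicit, and Algorithm 1 is an exact sampler for it. For every $\theta$, the partition function can be estimated within a factor $1\pm\zeta$, with probability $1-\delta$, in time polynomial in the input size, $1/\zeta$ and $\log(1/\delta)$.*

*(b) The tagged model has a sampler with error $2^{3-k}$, and an exact sampler if $k\ge\lambda$. It is explicit if the tag scheme is verifiable.*

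## 4 Theoretical Analysis

We now bound the cost of robust learning from both sides. The proofs are in Appendix B.

### 4.1 Lower Bounds

**Theorem 2 (Hardness of Robust Learning).** *Assume (2), and consider either of the following settings.*

*(a) The function $f$ is $t$-one-way, and the learner is a proper $(\epsilon,0.9)$-learner for the plain model.*

*(b) The tag scheme is $t$-unforgeable, and the learner is a generative $(\epsilon,0.9)$-learner for the tagged model.*

*If the learner runs in time $\tau$ and uses $n_c$ trusted samples, then*

$$(\tau d)^{c}\,e^{2\epsilon n_c}\ge t,$$

*where the constant $c$ depends only on the primitive and the machine model.*

The learner may be tailored to the model, and it may use as many contaminated samples as it has time to read. Choosing $\lambda$ and $k$ gives our main bounds.

**Corollary 1.** *Let $\epsilon=\epsilon(d)\le1/2$.*

*(a) If an exponentially secure injective one-way function exists, there is an explicit tractable model with an exact sampler on which every proper $(\epsilon,0.9)$-learner needs time $2^{\Omega(\epsilon d)}/d$. This remains true with $c'd$ trusted samples, for a constant $c'>0$.*

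*(b) If an exponentially secure tag scheme exists, there is a tractable model on which every generative $(\epsilon,0.9)$-learner needs time $2^{\Omega(\epsilon d/\log^2d)}/d$. There is also one with an exact sampler on which it needs time $2^{\Omega(\sqrt{\epsilon d})}/d$. Both models are explicit if the scheme is verifiable.*

Call a learner *black-box* if it accesses $\mathcal X$ and $\mu$ only through energy evaluations, with energy $+\infty$ outside $\mathcal X$, and through calls to an exact sampler. Its other computation is unrestricted. Run with such a sampler, CD, PS-CD and $f$-EBM training are all of this kind.

**Corollary 2 (Unconditional Bound).** *Let $\epsilon d\ge768$. A proper black-box $(\epsilon,0.9)$-learner that works for all models satisfying Assumption 1, whether or not they have short descriptions, needs $2^{\epsilon d/768}/\mathrm{poly}(d)$ data samples and oracle calls in total.*

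### 4.2 A Matching Upper Bound

The lower bounds are nearly attained by guessing a clean subsample, a classical idea [9, 20]. For a target accuracy $\alpha\in(0,1)$, set

$$\xi=(\alpha/24)^2,\qquad N=(3K/\xi)^d,\qquad n=\lceil 2\log(100N)/\xi\rceil.\tag{3}$$

CD is run for $M=\lceil(200RL/\xi)^2\rceil$ steps with step size $\rho=R/(L\sqrt M)$.

> **Algorithm 2: Restarted contrastive divergence.**
>
> 1. Draw a pool of $100n^2$ samples from $\tilde p$, and set $J=\lceil5e^{2\epsilon n+2}\rceil$.
> 2. For $i=1,\dots,J$, draw $n$ points from the pool with replacement and run CD on them to obtain $\hat\theta_i$.
> 3. Draw $n'=O(\alpha^{-2}\log J)$ fresh data samples, and $n'$ samples from the sampler at each $\hat\theta_i$.
> 4. Let $\Delta_{ij}$ be the Kolmogorov distance between the empirical laws of $\langle\hat\theta_i-\hat\theta_j,T\rangle$ on the fresh data and on the samples of candidate $i$.
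> 5. Return the candidate $\hat\theta_i$ that minimizes $\max_j\Delta_{ij}$.

**Theorem 3.** *Suppose that Assumption 1 holds and that the sampler has error $\eta\le\xi/(200K)$. Each of the following holds with probability at least $0.9$.*

*(a) If $\epsilon\le\xi/(20K)$, then CD on $n=O(d\alpha^{-2}\log(2K/\alpha))$ samples returns $\hat\theta$ with $\mathrm{TV}(q_{\hat\theta},q_{\theta^*})\le\alpha$.*

*(b) For every $\epsilon\le1/2$, Algorithm 2 returns $\hat\theta$ with $\mathrm{TV}(q_{\hat\theta},q_{\theta^*})\le2\epsilon+\alpha$.*

*CD runs in expected time $\mathrm{poly}(d,1/\alpha)$. Algorithm 2 uses $\mathrm{poly}(d,1/\alpha)$ data samples and expected time*

$$\exp\!\big(O(\epsilon d\,\alpha^{-2}\log(2K/\alpha))\big)\cdot\mathrm{poly}(d,1/\alpha).$$

In particular, CD learns every model in Corollary 1 to constant accuracy from $O(d\log d)$ clean samples in polynomial time. By Corollary 1(a), a clean warm-up therefore removes the exponential cost only when it is nearly large enough to make the contaminated data unnecessary.

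### 4.3 The Polynomial-Time Breakdown Point

**Corollary 3.** *Fix a constant $\alpha\in(0,0.9]$ and let $d$ be large.*

*(a) Every tractable model has a polynomial-time proper $(\epsilon,\alpha)$-learner if $\epsilon=O(1/d)$, or if $\epsilon\le c_\alpha/K$ for a constant $c_\alpha>0$.*

*(b) Assume exponentially secure primitives. For any $\epsilon=\omega(\log d/d)$, some tractable model with an exact sampler has no polynomial-time proper $(\epsilon,\alpha)$-learner. The same holds for generative learners if $\epsilon=\omega(\log^2d/d)$.*

*(c) Under the same assumption, given any $K\le\mathrm{poly}(d)$, both conclusions of (b) hold for models with energy bound $K$ whenever $c''\log^8d/\min(d,K)\le\epsilon\le1/2$, where $c''$ is a constant.*

*(d) If polynomially secure injective one-way functions exist, both conclusions of (b) hold at $\epsilon=d^{-1+\delta}$, for every fixed $\delta\in(0,1)$.*

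The efficient breakdown point is thus $1/\min(d,K)$ up to factors polylogarithmic in $d$. Plain CD attains it when $K\le d$, and restarted CD attains it when $K>d$.

## 5 Related Work

**Robust Objectives.** The $\gamma$-score has small bias when outliers lie in regions of low target density [10, 19], and PS-CD [29] brought it to deep EBMs. Minimum distance estimators are robust to arbitrary contamination [5], but they come with no general efficient algorithm. Convergence analyses of CD in exponential families [11, 18] concern uncontaminated data. Our lower bounds do not depend on the objective or on how it is optimized.

**Efficient Robust Estimation.** Following the algorithms of [6, 21], Diakonikolas, Kane, Stewart and Sun [8] obtained error $O(\epsilon\log(1/\epsilon))$ in polynomial time for a class of exponential families. This is the closest positive result. Besides a sampler, it requires a constant lower bound on the feature covariance and uniformly sub-exponential tails throughout the parameter set. Our results show that these conditions cannot both be dropped. With a sampler alone, the tolerable outlier fraction falls from a constant to about $1/d$.

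**Hardness of Robust Learning.** Lower bounds for robust mean estimation [7, 16] concern improvements to error rates that are already dimension-free. Other hardness results cover robust subspace recovery [14], inconsistent linear systems [1] and agnostic learning of halfspaces [4, 25]. Noisy parities [2] give a class that is easy without noise and conjecturally hard with it, but there the clean learner is Gaussian elimination. Montanari [24] shows that estimation from sufficient statistics can be hard for exponential families with intractable partition functions. In our models, sampling is easy and clean learning is convex stochastic optimization. We know of no earlier tight bound on the cost of robustness in this setting.

**Origins of the Techniques.** Encoding a witness as a sparse set that can be recovered from any moderately large superset follows Umans's use of dispersers in hardness of approximation [26]. Lemma 1 implements this idea with a random tree code. Attaching pseudorandom tags to make a distribution hard to generate is due to Kearns et al. [30]. Refining a proposal after each rejection is the principle of adaptive rejection sampling [13]. Theorem 3 combines standard tools: subsampling [9, 20], likelihood ratio bounds [27] and minimum distance selection [5]. The new ingredient is the guarded model, which places these ideas inside an exponential family while keeping every member samplable.

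## 6 Conclusion

A sampler is enough to train a bounded exponential family efficiently, but robust training costs $\exp(\tilde\Theta(\epsilon d))$ in the worst case. This does not contradict the empirical success of PS-CD. It shows that an efficient robustness guarantee must use properties of the model or the outliers beyond convexity, bounded energies, fast sampling and low target density at the outliers.

The results have three limitations. First, the hard families are constructed for the purpose, and logarithmic gaps remain in the exponent. Second, for generative learners with an *exact* sampler, we locate the polynomial-time threshold but prove only the exponent $\sqrt{\epsilon d}$ above it. Third, we do not rule out learners that return an energy outside the family with no means of sampling from it.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Give each nonempty binary string $r$ of length at most $\lambda$ the labels $h(r,1),\dots,h(r,24)\in[D]$. Choose the labels to be uniform and $24D$-wise independent. To do so, evaluate a random polynomial of degree less than $24D$ over a binary field of size $\max(2^{\lambda+6},D)$, and keep $\log_2D$ bits of each value. Let $C(s)$ be the set of labels of all nonempty prefixes of $s$. Then $|C(s)|\le24\lambda$.

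Fix $S$ of size $m$. Call a nonempty string *alive* if none of its nonempty prefixes, including itself, has a label in $S$. Together with the empty string, the alive strings form a rooted binary tree. If at least $D$ strings are alive, this tree has a rooted subtree with exactly $D+1$ nodes.

The number of possible such subtrees is at most the Catalan number $\mathrm{Cat}_{D+1}\le4^D$. For a fixed subtree, all $24D$ labels avoid $S$ with probability $(7/8)^{24D}\le e^{-3D}\le16^{-D}$. There are at most $2^D$ sets $S$. By a union bound, except with probability $2^D4^D16^{-D}=2^{-D}$, every $S$ has fewer than $D$ alive strings.

For such an $h$, depth-first search finds all alive strings after examining at most $2D$ strings. The set $\mathrm{List}(S)$ consists of those that have length $\lambda$ and belong to $\mathcal K$. ∎

### A.2 Proof of Lemma 2

Put $w_i=e^{-z_i}$ and $\bar w=\frac1D\sum_iw_i$. Then $S_\theta$ indexes the $m$ largest $w_i$. By hypothesis the guard $(y,S_\theta)$ is present. After removing the common factor $e^{-\langle u,y\rangle}$, the signal points with public key $y$ have total weight $\bar w^k$. The anchors and this one guard have total weight

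$$W=2^{-k}+2^{-k}\cdot\frac1D\sum_{i=1}^Dw_i^k+8^m\prod_{i\in S_\theta}w_i .$$

It suffices to show that $W\ge2^{k-3}\bar w^k$.

*Case 1: $\bar w\le1/4$.* The first term satisfies $2^{-k}\ge2^k\bar w^k$.

*Case 2: $w_i<\bar w/2$ for some $i\in S_\theta$.* Every coordinate outside $S_\theta$ is then below $\bar w/2$. Hence $\sum_{i\in S_\theta}w_i\ge D\bar w/2=4m\bar w$. By Jensen's inequality, the second term is at least $2^{-k}\cdot\frac18(4\bar w)^k=2^{k-3}\bar w^k$.

*Case 3: $\bar w>1/4$ and $w_i\ge\bar w/2$ for all $i\in S_\theta$.* Since $m\ge k$, the third term is at least $(4\bar w)^m\ge(4\bar w)^k$. ∎

### A.3 Proof of Lemma 3

Under $\pi_y$, given that the point is a signal point, its count vector meets $C(s)$ with probability at most $k|C(s)|/D\le96k\lambda/d\le\epsilon$. Given that it is an anchor, this probability is at most $|C(s)|/D\le\epsilon$. Hence $\pi_y\ge(1-\epsilon)q_s^\circ$ pointwise, which proves part 1.

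For a point with features $(y',v)$,

$$\langle\theta_s,(y',v)\rangle-\langle\theta_s,(y,0)\rangle=3d\Big(\|y'-y\|_1+\sum_{i\in C(s)}v_i\Big).$$

Every surviving guard with public key $y$ meets $C(s)$. The right side therefore vanishes exactly on the support $U$ of $q_s^\circ$, and it is at least $3d$ elsewhere. In particular, $q_s^\circ$ is $q_{\theta_s}$ conditioned on $U$.

The signal points in $U$ have $\mu$-weight at least $1-\epsilon\ge1/2$, while

$$\mu(\mathcal X)\le2^\ell\big(1+2^{1-k}+8^m2^D\big)\le2^{\ell+2D}\le2^{3d/2}.$$

Thus $q_{\theta_s}(\mathcal X\setminus U)\le2\cdot2^{3d/2}e^{-3d}\le2^{-2d}$, which proves part 2.

Finally, $q_s^\circ$ gives the anchors mass at most $2\cdot2^{1-k}\le1/64$. Together with part 2, this proves part 3. ∎

### A.4 Proof of Theorem 1

**Explicitness.** Membership of a guard $(y,S)$ is decided by computing $f(\mathrm{List}(S))$. Membership of a tagged signal point is decided by the verifier, when there is one. All other membership tests and all weights are immediate.

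**One round of Algorithm 1.** Keep the notation $w_i=e^{-z_i}$, and let $\sigma_j$ be the $j$th elementary symmetric polynomial. For a public key outside $f(\mathcal A)$, the guards in $\mathcal X_{\mathcal A}$ have total weight $8^m\sigma_m(w)$, apart from the factor $e^{-\langle u,y\rangle}$. For $y=f(s)$ with $s\in\mathcal A$, injectivity of $f$ shows that the corresponding weight is

$$8^m\sum_{j=1}^m\sigma_j\big(w_{C(s)}\big)\,\sigma_{m-j}\big(w_{[D]\setminus C(s)}\big).$$

The recursion

$$\sigma_j(w_1,\dots,w_i)=\sigma_j(w_1,\dots,w_{i-1})+w_i\,\sigma_{j-1}(w_1,\dots,w_{i-1})$$

computes these weights, and tracing it backwards samples a guard. Signal points are sampled by drawing $I_1,\dots,I_k$ independently with probabilities proportional to $w$. There are only $D+1$ anchors.

It remains to choose $y$. The set $\{0,1\}^\ell\setminus f(\mathcal A)$ is a disjoint union of at most $\ell|\mathcal A|+1$ subcubes. On this set the weight of $y$ is a common constant times $e^{-\langle u,y\rangle}$, which factorizes on each subcube. The $|\mathcal A|$ remaining public keys are handled individually. One round therefore takes time $\mathrm{poly}(d,|\mathcal A|)$.

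**Number of rounds.** Let $S$ be a random set of size $m$, drawn with probability proportional to $\prod_{i\in S}w_i$. Put $\varphi(y)=\Pr[y\in f(\mathrm{List}(S))]$. By Lemma 1,

$$\sum_y\varphi(y)=\mathbb E\,|\mathrm{List}(S)|<D .$$

Call $y$ *heavy* if $\varphi(y)>1/2$. There are fewer than $2D$ heavy public keys.

A round that proposes a heavy $y\notin f(\mathcal A)$ either terminates or adds its preimage to $\mathcal A$. So there are fewer than $2D$ such rounds. In every other round, conditionally on the past and on the proposed $y$, acceptance has probability at least $1/2$. The number of rounds is thus dominated by $2D$ plus a geometric variable of mean 2, and the expected time is polynomial.

In every round, the proposal conditioned on acceptance is $q_\theta$. The output therefore has law exactly $q_\theta$.

**Partition function.** Draw $\lceil\log_2(4D/\delta)\rceil$ independent copies of $S$, and let $\mathcal A$ be the union of their lists. With probability at least $1-\delta/2$, the set $f(\mathcal A)$ contains every heavy public key. The acceptance probability for this fixed $\mathcal A$ is then at least $1/2$. It equals $Z_\theta$ divided by the known total weight of $\mathcal X_{\mathcal A}$. By Hoeffding's inequality, $O(\zeta^{-2}\log(2/\delta))$ proposals estimate it to the required accuracy. This proves (a).

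**The tagged model.** To obtain its law, condition the plain model on not producing a signal point whose public key has no preimage. Then attach a uniform message and its tag to each signal point.

Draw $x$ with Algorithm 1. Call $x$ *exceptional* if it is a signal point with $y\notin f(\mathrm{List}(S_\theta))$. By Lemma 2, this has probability at most $2^{3-k}$. If $x$ is not exceptional, either it needs no tag or its secret key is in $\mathrm{List}(S_\theta)$, so we can finish in polynomial time.

If $x$ is exceptional, the exact sampler searches all of $\mathcal K$ for a preimage of $y$. It attaches a tag if it finds one, and restarts otherwise. Its expected time is $(1+2^{\lambda+3-k})\,\mathrm{poly}(d)$, which is polynomial when $k\ge\lambda$.

The approximate sampler instead returns a fixed anchor when $x$ is exceptional. It agrees with the exact sampler except with probability $2^{3-k}$. This proves (b). ∎

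## B Proofs for Section 4

### B.1 Proof of Theorem 2

Exhaustive search breaks either primitive, so $t\le2^\lambda\mathrm{poly}(\lambda)$. The claim is therefore immediate if $\tau\ge2^\lambda$. In setting (b) it is also immediate if $\tau\ge0.03\cdot2^b$, because $t\le2^b$. Assume that neither case applies. In particular $\tau\le2^d$.

**Simulating the data.** We are given $y=f(s)$, and in setting (b) an oracle for $F_s$. Run the learner, and answer every request for a sample, trusted or not, with a fresh draw from $\pi_y$. Each draw needs only $y$ and, in setting (b), at most one oracle query.

Fix $s$. Say that the learner *succeeds* if its output is within $0.9$ of $q_{\theta_s}$. Compare three experiments.

1. The ordinary samples come from $(1-\epsilon)q_{\theta_s}+\epsilon\omega_s$, and the trusted samples come from $q_{\theta_s}$. By assumption, the learner succeeds with probability at least $1/2$.
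2. The ordinary samples come from $\pi_y$, and the trusted samples come from $q_s^\circ$. By Lemma 3, the law of each sample changes by at most $2^{-2d}$. The learner reads at most $\tau$ samples, so it succeeds with probability at least $1/2-\tau2^{-2d}\ge1/4$.
3. All samples come from $\pi_y$. Since $\pi_y\ge(1-\epsilon)q_s^\circ$ pointwise, the learner succeeds with probability at least $(1-\epsilon)^{n_c}/4\ge e^{-2\epsilon n_c}/4$.

The third experiment is our simulation. The probabilities of $\pi_y$ are rational, and it can be sampled exactly from fair bits by rejection. Capping the number of attempts at a polynomial costs at most a factor of 2 in the success probability.

**Setting (a).** Suppose that the learner succeeds and outputs $\hat\theta$. By Lemma 3, $q_{\hat\theta}$ gives the signal points of $y$ mass at least $0.98-0.9=0.08$. Since $k\ge8$, this exceeds $2^{3-k}$. Lemma 2 then forces $s\in\mathrm{List}(S_{\hat\theta})$. We sort the coordinates of $\hat\theta$, compute this list, and return its element with image $y$.

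**Setting (b).** Suppose that the learner succeeds and outputs a circuit $G$. Let $Q$ be the set of messages queried during the simulation, so $|Q|\le\tau$. Let $V$ be the set of signal points with public key $y$ and message outside $Q$. Under $q_{\theta_s}$, the message of a signal point is uniform. Hence

$$q_{\theta_s}(V)\ge0.98-\tau2^{-b}\ge0.95 .$$

A fresh output of $G$ therefore lies in $V$ with probability at least $0.05$. Every point of $V$ contains a forgery.

In both settings we obtain a circuit of size $(\tau d)^{O(1)}$ that breaks the primitive with probability at least $e^{-2\epsilon n_c}/160$. By security, either its size exceeds $t$ or this probability is below $1/t$. Each alternative gives the claimed inequality for a suitable $c$. ∎

### B.2 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $\ell\le A\lambda$ for a constant $A\ge1$. Given $k\ge8$, take

$$\lambda=\Big\lfloor\frac{\epsilon d}{96Ak}\Big\rfloor .$$

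If $\lambda$ is bounded by a constant, the claimed bounds are trivial for large $d$. Otherwise (2) holds, and Theorem 2 gives

$$\tau\ge2^{\Omega(\lambda)}e^{-2\epsilon n_c/c}/d .$$

For (a), use the plain model with $k=8$. Then $\lambda=\Theta(\epsilon d)$, and the factor involving $n_c\le c'd$ is absorbed when $c'$ is small.

For (b), use the tagged model. The choice $k=\lceil\log^2d\rceil$ gives sampler error $2^{3-k}=d^{-\omega(1)}$ and the first bound. The choice $k=\max(8,\lceil\sqrt{\epsilon d}\rceil)$ gives $k\ge\lambda$ and the second bound. Theorem 1 supplies the samplers and explicitness. ∎

**Corollary 2.** Use the plain model with $k=8$ and $\ell=\lambda=\lfloor\epsilon d/768\rfloor$. Let $f$ be a uniformly random permutation of $\{0,1\}^\lambda$, accessed through an oracle. By Appendix A.4, each energy evaluation or sampler call can be answered with $\mathrm{poly}(d)$ evaluations of $f$ in expectation.

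Suppose that the learner uses $\tau\le2^d$ samples and calls in total. The reduction in Appendix B.1 then inverts $f$ with probability at least $1/4$, using $\tau\,\mathrm{poly}(d)$ queries in expectation. Stopping at eight times this bound leaves success probability at least $1/8$, by Markov's inequality.

An algorithm with $r$ queries inverts a random permutation at a random point with probability at most $(r+1)2^{-\lambda}$. Hence $\tau\ge2^\lambda/\mathrm{poly}(d)$. ∎

### B.3 Proof of Theorem 3

Write $q^*=q_{\theta^*}$. Both parts use the following lemma.

**Lemma 4.** *Take the parameters in (3). Suppose that a dataset has $n$ points, of which those in $n_0\le n\xi/K$ fixed positions are arbitrary and the rest are i.i.d. from $q^*$. With probability at least $0.98$, CD returns $\hat\theta$ with $\mathrm{TV}(q_{\hat\theta},q^*)\le\alpha/6$.*

*Proof.* **Optimization error.** Fix the data, and let $\theta^\circ$ minimize $\mathcal L$ over $\Theta$. The vectors $g_j=\bar T-T(x_j^-)$ have norm at most $L$. Expanding $\|\theta_{j+1}-\theta^\circ\|_2^2$ in (1) and summing gives

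$$\sum_{j=1}^M\langle g_j,\theta_j-\theta^\circ\rangle\le\frac{R^2}{2\rho}+\frac{\rho ML^2}{2}=RL\sqrt M .$$

We have $\nabla\mathcal L(\theta)=\bar T-\mathbb E_{q_\theta}T$. The function $\langle\theta_j-\theta^\circ,T\rangle$ has oscillation at most $K$, so the sampler changes its expectation by at most $K\eta$. By convexity,

$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L(\theta^\circ)\le RL/\sqrt M+K\eta\le\xi/100 .$$

By Markov's inequality, $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)+\xi$ with probability at least $0.99$.

**Statistical error.** Define the seminorm $\|\theta\|_T=\max_{x,x'}\langle\theta,T(x)-T(x')\rangle$. A log-ratio of two probability mass functions takes both a nonnegative and a nonpositive value. Therefore

$$|\log q_\theta(x)-\log q_{\theta'}(x)|\le\|\theta-\theta'\|_T\quad\text{for all }x.\tag{4}$$

The set $\Theta$ has diameter at most $K$ in this seminorm. By the volume bound, it contains a $\xi$-net of size at most $(1+2K/\xi)^d\le N$.

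Let $B(\theta)=\sum_x\sqrt{q_\theta(x)q^*(x)}$. The product of $\sqrt{q_\theta/q^*}$ over the clean points has expectation $B(\theta)^{n-n_0}$. By Markov's inequality and a union bound, with probability at least $0.99$ every net point $\theta$ satisfies

$$\sum_{i\text{ clean}}\log\frac{q_\theta(x_i)}{q^*(x_i)}\le2(n-n_0)\log B(\theta)+2\log(100N).$$

Take a net point $\theta$ within $\xi$ of $\hat\theta$. By (4) and the optimization bound, the left side is at least $-2n\xi-Kn_0\ge-3n\xi$. Also $2\log(100N)\le n\xi$ and $n_0\le n/2$. Hence

$$\mathrm{TV}(q_\theta,q^*)^2\le1-B(\theta)^2\le-2\log B(\theta)\le8\xi .$$

By (4), $\mathrm{TV}(q_{\hat\theta},q_\theta)\le\xi$. The total error is at most $\xi+\sqrt{8\xi}\le4\sqrt\xi=\alpha/6$. ∎

**Part (a).** The expected number of outliers is $\epsilon n\le n\xi/(20K)$. So there are at most $n\xi/K$ outliers with probability at least $0.95$. Condition on their positions and apply Lemma 4.

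**Part (b): one candidate is good.** By Chebyshev's inequality, the outlier fraction in the pool is at most $\epsilon+1/n\le3/4$, except with probability $1/400$. On this event, each batch is entirely clean with probability at least

$$(1-\epsilon-1/n)^n\ge e^{-2\epsilon n-2}.$$

Some batch is therefore clean, except with probability $e^{-5}$.

The indices of the first clean batch are independent and uniform on at least $25n^2$ clean positions. They are distinct except with probability $0.02$. They are also independent of the values of the clean samples, so when they are distinct the batch is i.i.d. from $q^*$. By Lemma 4, with overall probability at least $0.95$, some candidate $g$ satisfies $\mathrm{TV}(q_{\hat\theta_g},q^*)\le\alpha/6$.

**Part (b): selection.** Put $\kappa=\alpha/20$, so that $\eta\le\kappa$. The Dvoretzky–Kiefer–Wolfowitz inequality [23] states that an empirical distribution function from $n'$ i.i.d. samples has uniform error above $\kappa$ with probability at most $2e^{-2n'\kappa^2}$. Condition on the candidates. For $n'=O(\alpha^{-2}\log J)$, all $2J^2$ empirical distribution functions in Step 4 have error at most $\kappa$, with probability at least $0.99$. Since $\mathrm{TV}(\tilde p,q^*)\le\epsilon$, it follows that

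$$\max_j\Delta_{gj}\le\alpha/6+\epsilon+3\kappa .$$

The selected candidate $i$ satisfies the same bound.

The set $\{q_{\hat\theta_i}>q_{\hat\theta_g}\}$ is defined by a threshold on $\langle\hat\theta_i-\hat\theta_g,T\rangle$. The total variation distance between the two candidates thus equals the Kolmogorov distance between the laws of this statistic. Kolmogorov distance is unchanged when the statistic is negated, so

$$\mathrm{TV}(q_{\hat\theta_i},q_{\hat\theta_g})\le\Delta_{ig}+\Delta_{gi}+2(\kappa+\eta)\le\alpha/3+2\epsilon+10\kappa .$$

Adding $\alpha/6$ gives $\mathrm{TV}(q_{\hat\theta_i},q^*)\le2\epsilon+\alpha$.

The algorithm uses $100n^2+n'$ data samples and expected time $J^2\,\mathrm{poly}(d,1/\alpha)$. ∎

### B.4 Proof of Corollary 3

For (a), apply Theorem 3 with accuracy $\alpha/2$, and use $\log K=O(\log d)$. Stopping the algorithm at ten times the bound on its expected running time leaves success probability above $1/2$.

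Part (b) follows from the two bounds for exact samplers in Corollary 1.

For (c), take $k=\lambda=\lceil\log^2d\rceil$, and build the models in dimension

$$d'=\Big\lfloor\min\Big(d,\ \frac{K}{6k(\ell+24\lambda)}\Big)\Big\rfloor .$$

Pad the features with zeros to dimension $d$. The energy bound is then at most $K$. Since $\ell=O(\lambda)$, the condition on $\epsilon$ implies (2) for $d'$ when $c''$ is large. The samplers are exact by Theorem 1, and Theorem 2 gives running time $2^{\Omega(\log^2d)}$.

For (d), use the one-way function and the tag scheme derived from it in Example 1. Take $k=\lambda=\lfloor d^{\delta'}\rfloor$, where $0<\delta'<\delta/2$ is small enough that $\ell\le d/2$. Then (2) holds for large $d$, and the samplers are exact. A learner running in time $\mathrm{poly}(d)=\mathrm{poly}(\lambda)$ would contradict Theorem 2 for a sufficiently large polynomial $t$. ∎
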